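\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\TV}{\textnormal{TV}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\CP}{C_{\textnormal{P}}}
\newcommand{\CLS}{C_{\textnormal{LS}}}
\newcommand{\diff}{\textnormal{d}}
\renewcommand{\epsilon}{\varepsilon}

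\title[Generalization bounds for nonlinear classification]{Quasi-polynomial generalization bounds for binary nonlinear classification via isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that isoperimetry removes the exponential curse of dimensionality from nonparametric classification.
Let each class be an unknown Lipschitz image of an unknown semi-log-concave measure on $\R^{d}$ with a log-Sobolev inequality, observed in Gaussian noise at signal-to-noise ratio $s$.
We prove that $\exp(O(s\log^{4}(ds/\epsilon)))$ observations determine the joint distribution of inputs and labels to within $\epsilon$ in total variation.
Hence the risks of all measurable classifiers can be estimated uniformly, and the Bayes risk can be approached without any separation or margin condition.
Conversely, $\exp(\Omega(s\log^{2}d))$ observations can be necessary even to beat random guessing.
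For noiseless inputs with an unknown semi-log-concave log-Sobolev distribution and arbitrary labels, we show that quasi-polynomially many observations suffice to compete with all Lipschitz classifiers.
\end{abstract}

\maketitle

\section{Introduction}

In binary classification, we observe independent copies $(X_{i},Y_{i})_{i=1}^{n}$ of an $\R^{d}\times\{\pm1\}$-valued pair $(X,Y)$ and seek an approximate solution of the problem
\begin{equation}\label{eq:population}
    \text{minimize }\Risk_{01}(h):=\Pr(h(X)\neq Y)\text{ over measurable }h:\R^{d}\to\{\pm1\}.
\end{equation}
The minimum is the Bayes risk $\Risk_{01}^{\ast}$.
Under classical smoothness assumptions, approaching it takes a number of observations exponential in $d$.
High-dimensional theory therefore usually restricts $h$ to a small family, such as the linear classifiers.

\citet{nakakita2025} analyses linear classifiers under a different kind of assumption: the distribution of the input within each class satisfies a Poincar\'{e} or log-Sobolev inequality.
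He shows that the uniform generalization error then has dimension-free fluctuations, and proposes nonlinear classification as a direction for further work.
For nonlinear families, however, small fluctuations are of little use by themselves.
If $X$ has a density, the worst-case gap between the population and empirical risks in \eqref{eq:population} equals one for every $n$.
The question is whether isoperimetry lets the sample determine the population risk in some other way.
That is, we look for an estimator $\hat{\Risk}$ such that
\begin{equation}\label{eq:goal}
    \Pr\left(\sup_{h\text{ measurable}}\left|\hat{\Risk}(h)-\Risk_{01}(h)\right|>\epsilon\right)\le\delta
\end{equation}
with far fewer than exponentially many observations.

We obtain \eqref{eq:goal} for inputs of the form
\begin{equation}\label{eq:model}
    X=\sqrt{K}\,\Phi_{y}(Z)+\sigma G\quad\text{given }Y=y.
\end{equation}
Here $G$ is an independent standard Gaussian vector and $\Phi_{y}:\R^{d}\to\R^{d}$ is an arbitrary unknown $1$-Lipschitz map.
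The latent vector $Z$ has an unknown law, which may depend on $y$, with log-Sobolev constant at most one and a potential whose Hessian is bounded below.
No low-dimensional structure is assumed.
With $s=1+K/\sigma^{2}$, the smallest sample size $n^{\ast}$ that yields a small fixed error satisfies
\begin{equation}\label{eq:summary}
    s\log^{2}d\ \lesssim\ \log n^{\ast}\ \lesssim\ s\log^{4}d\qquad(2\le s\le d^{1/20}).
\end{equation}
Thus, up to logarithms, the signal-to-noise ratio takes the place of the dimension in the exponent.
For fixed $s$, a quasi-polynomial sample size is both necessary and sufficient.

\subsection{Main idea: Isoperimetry given a noisy copy of the latent vector}
We bound the metric entropy of the model \eqref{eq:model} in total variation.
Let us first take $Z$ standard Gaussian, $K=\sigma=1$, and a single class.
Covering the maps $\Phi$ themselves does not work.
The Hermite components of $\Phi$ of degree greater than $k$ can have total variance of order $d/k$, whereas control of total variation by a coupling needs a squared error of order one.

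Instead, we condition on $W=Z+\sqrt{\theta}G'$, where $\theta$ is of order $1/\log d$.
This variable is used only in the proof, and it has two effects.
First, the conditional law of $\Phi(Z)$ has a Poincar\'{e} constant of order $\theta$.
We show that such a law is determined, after Gaussian smoothing, by its moments of degree $O(\log d)$.
Second, each conditional moment, as a function of $W$, lies in the range of the operator $f\mapsto\E[f(Z)|W]$.
The log-Sobolev inequality implies that this operator has only quasi-polynomially many non-negligible singular values.
Hence quasi-polynomially many numbers describe the law of $X$, although they do not describe $\Phi$.

If the latent law is unknown, so is the operator, and the argument becomes circular.
We resolve this by successive approximation.
Given one admissible latent law near the true one, a Lipschitz Markov chain of bounded length moves it much nearer.
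The previous argument covers the possible outputs of this chain.
We then replace the output by a nearby admissible law and repeat.
The replacement restores the log-Sobolev constant, so the constants do not accumulate over the $O(\log d)$ rounds.

\subsection{Contributions}
Theorem \ref{thm:entropy} is the entropy bound.
Theorem \ref{thm:bayes} derives \eqref{eq:goal} and a nearly Bayes-optimal classifier from it, with no dependence on the class probabilities.
Theorem \ref{thm:lower} is the lower bound in \eqref{eq:summary}; it holds already for Gaussian latent vectors.
Theorem \ref{thm:agnostic} treats noiseless inputs, arbitrary labels, and Lipschitz losses.
It provides one finite family of predictors that approximates every Lipschitz function under every admissible input law.
Table \ref{tab:comparison} compares our bound with earlier bounds for estimating Gaussian convolutions in total variation or Hellinger distance.

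\begin{table}[htbp]
    \centering
    \begin{tabular}{lll}
        \hline
        Study & Law of the signal & Sample size\\
        \hline
        \citet{saha2020} & compactly supported & exponential in $d$\\
        \citet{chae2023} & smooth image of a known law & exponential in intrinsic dimension\\
        \citet{gatmiry2024} & on $k$ balls of radius $O(\sigma)$ & quasi-polynomial in $d$ and $k$\\
        \textbf{This work} & Lipschitz image, as in \eqref{eq:model} & quasi-polynomial in $d$\\
        \hline
    \end{tabular}
    \vskip 0.05in
    \caption{Sample sizes at a fixed accuracy and noise level. A signal in \eqref{eq:model} can have intrinsic dimension $d$ and can require $k=e^{\Omega(d)}$ balls.}
    \label{tab:comparison}
\end{table}

\subsection{Literature review}
Entropy bounds for Gaussian mixtures through moment matching go back to \citet{ghosal2001}; their multivariate versions grow exponentially in $d$ \citep{saha2020}.
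The smoothed empirical measure converges at the parametric rate, but also with a constant exponential in $d$ \citep{goldfeld2020}.
\citet{chae2023} study generative models with additive Gaussian noise and avoid the ambient dimension through structural assumptions on the generator.
The work closest to ours in technique is that of \citet{gatmiry2024}, who approximate the score of a Gaussian mixture by piecewise polynomials.
We borrow the idea of approximating posterior means by polynomials.
Their approximation relies on the small radius of each piece of the mixing measure, whereas ours relies on a small Poincar\'{e} constant and allows a radius of nearly $\sqrt{d}$.
Unlike us, they also bound the running time.

For Lipschitz regression, \citet{bizeul2025} determine the entropy of the Lipschitz class under the Gaussian measure.
They obtain minimax rates for log-concave inputs that admit polynomial approximation at the Gaussian rate, a property recently established for strongly log-concave measures \citep{gaussianrate}.
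Theorem \ref{thm:agnostic} has additional logarithms in the exponent, but it does not require log-concavity.

Several of our tools have known origins.
Polynomial tensors adapted to a measure, with variances bounded by iterating a Poincar\'{e} inequality, are used for clustering by \citet{li2022}; see also \citet{kothari2018}.
The principle that hypercontractivity limits the dimension of an eigenspace appears, for example, in \citet{barak2012}.
The Lipschitz transport along the heat flow is that of \citet{kim2012}; see \citet{neeman2022} for non-convex potentials.

\subsection{Paper organization}
Section \ref{sec:notation} fixes notation and lists the known results that we use.
Section \ref{sec:entropy} states the entropy bound and its ingredients, and Section \ref{sec:generalization} states the statistical results.
Section \ref{sec:asymptotic} turns to asymptotics.
Sections \ref{sec:discussion} and \ref{sec:concluding} discuss the assumptions and what remains open.
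The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}
The letters $c,C$ denote positive absolute constants, and $C_{\kappa}$ denotes a constant of the form $(2\kappa)^{C\kappa}$; their values may change from line to line.
We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices, and tensors, $\gamma_{t}$ for the centred Gaussian measure with covariance $tI$, and $\Phi_{\#}\nu$ for an image measure.
The vectors $G,G',G_{1},\ldots$ are standard Gaussian and independent of everything else.
We use $\TV(\mu,\mu')=\sup_{A}|\mu(A)-\mu'(A)|$, the relative entropy $\KL$, the quadratic Wasserstein distance $W_{2}$, and the R\'{e}nyi divergence $D_{2}(\rho\|\mu)=\log\int(\diff\rho/\diff\mu)^{2}\diff\mu$.

The constants $\CP(\mu)$ and $\CLS(\mu)$ are the smallest ones such that all locally Lipschitz $f$ satisfy
\begin{equation*}
    \textnormal{Var}_{\mu}(f)\le \CP(\mu)\E_{\mu}\|\nabla f\|^{2},\qquad \textnormal{Ent}_{\mu}(f^{2})\le 2\CLS(\mu)\E_{\mu}\|\nabla f\|^{2}.
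\end{equation*}

\begin{definition}
    For $\kappa\ge1$, let $\calS_{m}(\kappa)$ be the set of probability measures $\nu=e^{-U}\diff z$ on $\R^{m}$ such that $\CLS(\nu)\le1$ and $U+\kappa\|\cdot\|^{2}/2$ is convex. The value $U=+\infty$ is allowed.
\end{definition}

\begin{definition}
    For $K>0$, let $\calP_{d}(K,\kappa)$ be the set of laws of $\sqrt{K}\Phi(Z)$, where the law of $Z$ belongs to $\calS_{d}(\kappa)$, the map $\Phi:\R^{d}\to\R^{d}$ is $1$-Lipschitz, and $\|\E\Phi(Z)\|\le d^{2}$.
\end{definition}

The bound on the mean only makes the family totally bounded.
Unequal latent and ambient dimensions can be handled by adding dummy coordinates.

We use the following standard facts without further comment \citep{bakry2014}.
We have $\CP\le\CLS$.
An $L$-Lipschitz map multiplies both constants by at most $L^{2}$, the constant of a product is the largest constant of its factors, and $\CLS(\mu*\gamma_{t})\le\CLS(\mu)+t$.
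An $a$-strongly log-concave measure has $\CLS\le1/a$.
A Poincar\'{e} inequality implies a finite exponential moment.
If $\CLS(\mu)\le1$ and $f$ is $1$-Lipschitz, then $\mu(f-\E_{\mu}f\ge u)\le e^{-u^{2}/2}$ for $u\ge0$.

We also use the following results.
\begin{enumerate}
    \item[(F1)] $W_{2}^{2}(\rho,\mu)\le2\CLS(\mu)\KL(\rho\|\mu)$ \citep{otto2000,bobkov2001}.
    \item[(F2)] $\KL(\rho*\gamma_{t}\|\mu*\gamma_{t})\le W_{2}^{2}(\rho,\mu)/(2t)$, by the joint convexity of $\KL$.
    \item[(F3)] If $\CLS(\mu)\le1$, then $\KL(\rho*\gamma_{t}\|\mu*\gamma_{t})\le\KL(\rho\|\mu)/(1+t)$ \citep[Theorem 1.6]{klartag2024}.
    \item[(F4)] Let $\mu$ have a density and $\CLS(\mu)\le1$. Let $T$ be the Markov kernel that adds $\gamma_{t}$-distributed noise to its input and then samples from the posterior under the prior $\mu$. Then $D_{2}(\rho T\|\mu)\le D_{2}(\rho\|\mu)/(1+t)$ \citep[Theorem 3]{chen2022}.
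    \item[(F5)] If $V\sim\mu$ has a finite second moment, the differential entropy $H$ satisfies \citep{guo2005}
    \begin{equation*}
        H(\mu*\gamma_{1})-H(\gamma_{1})=\frac{1}{2}\int_{0}^{1}e_{\mu}(t)\diff t,\qquad e_{\mu}(t):=\E\left\|V-\E[V|\sqrt{t}V+G]\right\|^{2}.
    \end{equation*}
\end{enumerate}

\section{Fundamental results on metric entropy}\label{sec:entropy}

\subsection{The entropy bound}
All our upper bounds follow from the next theorem.

\begin{theorem}\label{thm:entropy}
    Let $d\ge2$, $\kappa\ge1$, $K,\sigma>0$, $\epsilon\in(0,1/2]$, and $s=1+K/\sigma^{2}$.
    The family $\{\mu*\gamma_{\sigma^{2}}:\mu\in\calP_{d}(K,\kappa)\}$ can be partitioned into $N$ sets of total variation diameter at most $\epsilon$, where
    \begin{equation*}
        \log N\le\exp\left(C_{\kappa}\,s\log^{4}(ds/\epsilon)\right).
    \end{equation*}
\end{theorem}

\subsection{Consequences of a Poincar\'{e} inequality}
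When the noise is large relative to the Poincar\'{e} constant, every posterior mean is close to a polynomial.
The bound does not involve the dimension.

\begin{lemma}[polynomial approximation of posterior means]\label{lem:poly}
    Let $k\ge1$ be an integer and $V\sim\mu$ with $\CP(\mu)\le1/(8(k+1))$.
    For every $f\in L^{2}(\mu)$, there is a polynomial $q$ of degree at most $k$ such that
    \begin{equation*}
        \E\left[\left(\E[f(V)|V+G]-q(V+G)\right)^{2}\right]\le2^{-k}\E[f(V)^{2}].
    \end{equation*}
\end{lemma}

The error of a polynomial estimator depends only on moments, which leads to the following comparison.

\begin{lemma}[moment comparison]\label{lem:moment}
    Let $k\ge1$ be an integer and $R\ge2$.
    Let $\mu,\mu'$ be probability measures on $\R^{d}$ whose Poincar\'{e} constants are at most $1/(8(k+1))$ and whose second moments are at most $R^{2}$. Then
    \begin{equation*}
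        \TV(\mu*\gamma_{1},\mu'*\gamma_{1})^{2}\le2^{-k}d+(dkR)^{Ck}\max_{|\alpha|\le2k}\left|\int x^{\alpha}\diff(\mu-\mu')\right|.
    \end{equation*}
\end{lemma}

\subsection{Consequences of a log-Sobolev inequality}
The next lemma bounds the number of degrees of freedom of a conditional moment.

\begin{lemma}[singular values]\label{lem:singular}
    Let $Z\sim\nu\in\calS_{m}(\kappa)$ and $\theta\in(0,1]$.
    Define $Q:L^{2}(\nu)\to L^{2}(\nu*\gamma_{\theta})$ by $Qf(w)=\E[f(Z)|Z+\sqrt{\theta}G=w]$, and set $r=1+\lceil2\theta^{-1}\log(16m/\theta)\rceil$.
    Then $Q$ is compact, and for every $\eta>0$ it has at most $2\eta^{-4r}$ singular values greater than $\eta$.
\end{lemma}

Together, Lemmas \ref{lem:moment} and \ref{lem:singular} settle the case of a fixed latent law.

\begin{proposition}[fixed latent law]\label{prop:fixed}
    Fix $\nu\in\calS_{m}(\kappa)$, $L\ge1$, $R\ge2$, and $\epsilon\in(0,1/2]$.
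    The set of $L$-Lipschitz maps $\Phi:\R^{m}\to\R^{d}$ with $\E_{\nu}\|\Phi\|^{2}\le R^{2}$ can be partitioned into $N$ cells, where
    \begin{equation*}
        \log N\le\exp\left(C(L^{2}+\kappa)\log^{4}(mdLR\kappa/\epsilon)\right),
    \end{equation*}
    so that $\TV((\Phi_{\#}\nu)*\gamma_{1},(\Phi'_{\#}\nu)*\gamma_{1})\le\epsilon$ whenever $\Phi$ and $\Phi'$ lie in the same cell.
\end{proposition}

\section{Generalization bounds for nonlinear classification}\label{sec:generalization}

\subsection{Basic settings}
Let $d\ge2$, $\epsilon\in(0,1/2]$, and $\delta\in(0,1]$.
The estimators may depend on $\epsilon$ and on the numerical parameters in the following two assumptions, but not on the distributions.

\begin{assumption}[isoperimetric classes with noise]\label{assum:noisy}
    For each $y\in\{\pm1\}$, the conditional law of $X$ given $Y=y$ is $\mu_{y}*\gamma_{\sigma^{2}}$ for some $\mu_{y}\in\calP_{d}(K,\kappa)$. The law of $Y$ is arbitrary. We set $s=1+K/\sigma^{2}$.
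\end{assumption}

\begin{assumption}[isoperimetric inputs without noise]\label{assum:clean}
    The law of $X/\sqrt{K}$ belongs to $\calS_{d}(\kappa)$, and $\|\E X\|\le\sqrt{Kd}$. The conditional law of $Y$ given $X$ is arbitrary.
\end{assumption}

Assumption \ref{assum:noisy} implies the log-Sobolev assumption of \citet{nakakita2025}, with constant $K+\sigma^{2}$.
Subject to the bound on the mean, $\calP_{d}(K,1)$ contains all $K^{-1}$-strongly log-concave measures, which are the basic examples of that paper.
It also contains the output law of every $\sqrt{K}$-Lipschitz generator with a standard Gaussian input in $\R^{d}$, whatever the size of the network.
Such laws can be singular and far from log-concave.
Larger values of $\kappa$ allow latent laws such as interacting double-well systems in their log-Sobolev regime.

\subsection{Uniform bound over all measurable classifiers}
For a probability measure $\hat{P}$ on $\R^{d}\times\{\pm1\}$, let $\hat{\Risk}(h)=\hat{P}(\{(x,y):h(x)\neq y\})$, and let $\hat{h}$ be a Bayes classifier of $\hat{P}$.

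\begin{theorem}[learning the Bayes classifier]\label{thm:bayes}
    Suppose that Assumption \ref{assum:noisy} holds and that
    \begin{equation*}
        n\ge\exp\left(C_{\kappa}\,s\log^{4}(ds/\epsilon)\right)\log(e/\delta).
    \end{equation*}
    There is an estimator $\hat{P}$ of the law $P$ of $(X,Y)$ such that $\TV(\hat{P},P)\le\epsilon$ with probability at least $1-\delta$.
    On this event,
    \begin{equation*}
        \sup_{h\textnormal{ measurable}}\left|\hat{\Risk}(h)-\Risk_{01}(h)\right|\le\epsilon,\qquad\Risk_{01}(\hat{h})\le\Risk_{01}^{\ast}+2\epsilon.
    \end{equation*}
\end{theorem}

\subsection{Lower bound}
The sample size in Theorem \ref{thm:bayes} cannot be made polynomial in $d$, and the exponent must grow linearly in $s$.

\begin{theorem}[quasi-polynomial lower bound]\label{thm:lower}
    Let $d\ge C$, $1\le K/\sigma^{2}\le d^{1/20}$, and $n\le\exp(cs\log^{2}d)$.
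    For every, possibly randomized, learning rule $\hat{h}$, there is a distribution satisfying Assumption \ref{assum:noisy} with $\kappa=1$, standard Gaussian latent vectors, and uniform labels such that
    \begin{equation*}
        \Risk_{01}^{\ast}\le d^{-c},\qquad\E\left[\Risk_{01}(\hat{h})\right]\ge\frac{1}{2}-d^{-c}.
    \end{equation*}
\end{theorem}

\subsection{Noiseless inputs and arbitrary labels}
Let $\ell:\R\to[0,\infty)$ be an $L$-Lipschitz loss, such as the logistic or hinge loss, and set
\begin{equation*}
    \Risk(f)=\E[\ell(Yf(X))],\qquad\Risk_{n}(f)=\frac{1}{n}\sum_{i=1}^{n}\ell(Y_{i}f(X_{i})).
\end{equation*}
Let $\calF_{R}$ consist of all $R$-Lipschitz functions $f:\R^{d}\to\R$ with $|f(0)|\le R\sqrt{Kd}$.
This is the nonlinear counterpart of a ball of linear classifiers.
Its members have standard deviation at most $R\sqrt{K}$, which is the natural unit for their errors.

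\begin{theorem}[learning all Lipschitz classifiers]\label{thm:agnostic}
    There is a finite family $\calG$ of bounded functions on $\R^{d}$, depending only on $(d,K,\kappa,R,\epsilon)$, with
    \begin{equation*}
        \log|\calG|\le n_{0}:=\exp\left(C_{\kappa}\epsilon^{-2}\log^{4}(d/\epsilon)\right),
    \end{equation*}
    such that the following statements hold for every distribution satisfying Assumption \ref{assum:clean}.

    (i) For every $f\in\calF_{R}$, some $g\in\calG$ satisfies $\E|g(X)-f(X)|\le\epsilon R\sqrt{K}/2$.

    (ii) If $n\ge n_{0}\log(e/\delta)$, then with probability at least $1-\delta$, every minimizer $\hat{g}$ of $\Risk_{n}$ over $\calG$ satisfies
    \begin{equation*}
        \Risk(\hat{g})\le\inf_{f\in\calF_{R}}\Risk(f)+\epsilon LR\sqrt{K}.
    \end{equation*}
\end{theorem}

\section{Applications to asymptotic analysis}\label{sec:asymptotic}
Consider a sequence of experiments in which $d$, $K$, $\sigma$, and the distribution depend on $n$, while $\kappa$ is fixed.

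\begin{corollary}\label{cor:asymptotic}
    Under Assumption \ref{assum:noisy}, if $s\log^{4}(ds)=o(\log n)$, then there are estimators such that
    \begin{equation*}
        \sup_{h\textnormal{ measurable}}\left|\hat{\Risk}(h)-\Risk_{01}(h)\right|\to0,\qquad\Risk_{01}(\hat{h})-\Risk_{01}^{\ast}\to0\qquad\text{almost surely}.
    \end{equation*}
\end{corollary}

To see this, apply Theorem \ref{thm:bayes} with $\delta=n^{-2}$ and with $\epsilon$ tending to zero sufficiently slowly, and use the Borel--Cantelli lemma.

For bounded $s$, the corollary allows $\log d=o((\log n)^{1/4})$, whereas bounds exponential in the dimension require $d=O(\log n)$.
On the other hand, for fixed $s\ge2$, Theorem \ref{thm:lower} rules out uniform consistency once $\log d\ge C(\log n)^{1/2}$.
In particular, it rules it out whenever $d$ is a fixed positive power of $n$, although linear classifiers satisfy a uniform law of large numbers for $d=o(n)$ \citep{nakakita2025}.

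\section{Discussion}\label{sec:discussion}

\subsection{The role of the noise}
The noise cannot be omitted from Theorem \ref{thm:bayes}.
Take the signals constructed for Theorem \ref{thm:lower} with $K/\sigma^{2}=d^{1/20}$, and observe them without noise.
The Bayes risk does not increase, and the indistinguishability argument (Step 3 of that proof) does not use the noise.
Hence the noiseless problem needs at least $\exp(d^{1/20})$ observations for large $d$.

A learner with noiseless data can add the noise itself.
Theorem \ref{thm:bayes} then gives a classifier whose accuracy under Gaussian perturbations is within $2\epsilon$ of the best possible.
This is the accuracy required of the base classifier in randomized smoothing \citep{cohen2019}.

\subsection{Towards further improvements}
Our results have three limitations.
First, the powers of $\log d$ in \eqref{eq:summary} do not match, and we have not optimized $C_{\kappa}$.
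Second, we do not cover every signal with a log-Sobolev inequality.
We use the lower Hessian bound on the latent potential twice: to obtain a Poincar\'{e} inequality for the posterior of $Z$, and to undo a small Gaussian convolution by a Lipschitz map.
We do not know whether Theorem \ref{thm:entropy} holds without it.
Third, our estimators search over a finite net and are not computationally efficient.

\section{Concluding remarks}\label{sec:concluding}
In linear classification, functional inequalities control the fluctuations of the generalization error.
We have shown that they also control the size of a nonparametric model, at the fine scale of total variation.
This reduces the sample complexity of Bayes-optimal classification from exponential to quasi-polynomial, and no polynomial bound is possible.
It would be interesting to identify the subfamilies for which the running time can be made quasi-polynomial as well.

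\appendix

\section{Proofs of the results in Section \ref{sec:entropy}}

\subsection{Proofs of Lemmas \ref{lem:poly} and \ref{lem:moment}}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Put $a=1/(8(k+1))$.
Define symmetric polynomial tensors $A_{i}$ and $H_{i}$ by the following expansions near $\lambda=0$:
\begin{equation*}
    \frac{e^{\langle\lambda,v\rangle}}{\E e^{\langle\lambda,V\rangle}}=\sum_{i\ge0}\frac{\langle A_{i}(v),\lambda^{\otimes i}\rangle}{i!},\qquad
    e^{\langle\lambda,g\rangle-\|\lambda\|^{2}/2}=\sum_{i\ge0}\frac{\langle H_{i}(g),\lambda^{\otimes i}\rangle}{i!}.
\end{equation*}
These are the Appell tensors of $\mu$ and the Hermite tensors.

(Step 1: Appell tensors)
Let $i\ge1$ and let $S$ be a symmetric tensor of order $i$.
The first expansion gives $\E\langle S,A_{i}(V)\rangle=0$ and $\partial_{l}\langle S,A_{i}\rangle=i\langle S(e_{l},\cdot),A_{i-1}\rangle$.
By the Poincar\'{e} inequality and induction, $\E[\langle S,A_{i}(V)\rangle^{2}]\le(i!)^{2}a^{i}\|S\|^{2}$.
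By duality, applied to each entry of a tensor-valued function $F$,
\begin{equation}\label{eq:appell}
    \left\|\E[A_{i}(V)\otimes F(V)]\right\|\le i!\,a^{i/2}\left(\E\|F(V)\|^{2}\right)^{1/2}.
\end{equation}

(Step 2: A recursion for derivatives)
Let $q$ be the orthogonal projection of $\E[f(V)|V+G=\cdot\,]$ onto the polynomials of degree at most $k$ in $L^{2}(\mu*\gamma_{1})$.
Let $u$ be the residual, $\|u\|_{2}$ its norm, and $\psi(v)=\E u(v+G)$.
There is a point $v_{0}$ with $\E[u(v_{0}+G)^{2}]<\infty$, and
\begin{equation*}
    \psi(v)=\E\left[u(v_{0}+G)e^{\langle G,v-v_{0}\rangle-\|v-v_{0}\|^{2}/2}\right].
\end{equation*}
Hence $\psi$ is finite and smooth everywhere, and $\nabla^{j}\psi(v)=\E[u(v+G)H_{j}(G)]$.
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
    N_{j}:=\left(\E\|\nabla^{j}\psi(V)\|^{2}\right)^{1/2}\le\sqrt{j!}\,\|u\|_{2}.
\end{equation}

The product of the two generating functions depends on $(v,g)$ only through $v+g$.
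Therefore, the symmetrization of $\sum_{i=0}^{j}\binom{j}{i}A_{i}(v)\otimes H_{j-i}(g)$ is a polynomial of degree $j$ in $v+g$.
For $j\le k$, it is orthogonal to $u$, and so
\begin{equation*}
    \E\nabla^{j}\psi(V)=-\sum_{i=1}^{j}\binom{j}{i}\textnormal{Sym}\,\E\left[A_{i}(V)\otimes\nabla^{j-i}\psi(V)\right].
\end{equation*}
The sum is empty for $j=0$.
Symmetrization does not increase the norm, and $\binom{j}{i}i!\le k^{i}$.
We bound the mean of $\nabla^{j}\psi(V)$ by \eqref{eq:appell} and its variance by the Poincar\'{e} inequality, and obtain
\begin{equation}\label{eq:recursion}
    N_{j}\le\sum_{i=1}^{j}(k\sqrt{a})^{i}N_{j-i}+\sqrt{a}\,N_{j+1},\qquad0\le j\le k.
\end{equation}

(Step 3: A maximum principle)
Set $b_{j}=(2\sqrt{a})^{j}N_{j}$ and $b=\max_{0\le j\le k+1}b_{j}$.
Since $2ka\le1/4$, inequality \eqref{eq:recursion} yields
\begin{equation*}
    b_{j}\le b\sum_{i\ge1}(2ka)^{i}+\frac{b}{2}\le\frac{5b}{6},\qquad0\le j\le k.
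\end{equation*}
Thus $b=b_{k+1}$, and \eqref{eq:bessel} gives $N_{0}^{2}\le(4a)^{k+1}(k+1)!\,\|u\|_{2}^{2}\le2^{-k}\|u\|_{2}^{2}$.
Finally, since $u$ is orthogonal to $q$,
\begin{equation*}
    \|u\|_{2}^{2}=\E[u(V+G)f(V)]=\E[\psi(V)f(V)]\le2^{-k/2}\|u\|_{2}\,\E[f(V)^{2}]^{1/2}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $\Delta$ be the maximum in the statement, and fix $t\in(0,1]$.
For a polynomial map $p:\R^{d}\to\R^{d}$ of degree at most $k$, the function
\begin{equation*}
    r_{p}(x)=\E\|x-p(\sqrt{t}x+G)\|^{2}
\end{equation*}
is a polynomial of degree at most $2k$.
Let $q$ and $q'$ minimize $\int r_{p}\diff\mu$ and $\int r_{p}\diff\mu'$, respectively.
Apply Lemma \ref{lem:poly} to $\sqrt{t}V$, where $V\sim\mu$, and to each coordinate of $V-\E V$; then do the same for $\mu'$.
As the coordinates have variance at most one,
\begin{equation}\label{eq:nearopt}
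    \int r_{q}\diff\mu\le e_{\mu}(t)+2^{-k}d,\qquad\int r_{q'}\diff\mu'\le e_{\mu'}(t)+2^{-k}d.
\end{equation}

(Step 1: Size of the coefficients)
Write $|p|_{1}$ for the sum of the absolute values of the coefficients of a scalar polynomial; this norm is submultiplicative.
Since $q(\sqrt{t}V+G)$ is an orthogonal projection of $V$, its second moment is at most $R^{2}$.
Hence some $x_{0}$ satisfies $\|x_{0}\|^{2}+\E\|q(\sqrt{t}x_{0}+G)\|^{2}\le2R^{2}$.
Expand each coordinate of $q$ in monic Hermite polynomials:
\begin{equation*}
    q_{l}(\sqrt{t}x_{0}+v)=\sum_{|\alpha|\le k}c_{l,\alpha}\textnormal{He}_{\alpha}(v).
\end{equation*}
There are at most $(d+1)^{k}$ terms, $|c_{l,\alpha}|\le2R$ by orthogonality, and $|\textnormal{He}_{\alpha}|_{1}\le\alpha!\le k^{k}$.
Substitute $v=\sqrt{t}(x-x_{0})+g$.
As a polynomial in $(x,g)$, each coordinate of $v$ has norm at most $3R$, so $|q_{l}(\sqrt{t}x+g)|_{1}\le2R(3Rk(d+1))^{k}$.
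Gaussian integration in $g$ increases the norm of a polynomial of degree at most $2k$ by a factor of at most $(2k)^{k}$.
It follows that $|r_{q}|_{1}\le(dkR)^{Ck}$, and likewise for $q'$. Therefore,
\begin{equation*}
    \left|\int r_{p}\diff(\mu-\mu')\right|\le\Delta^{\ast}:=(dkR)^{Ck}\Delta,\qquad p\in\{q,q'\}.
\end{equation*}

(Step 2: The mixture)
By Step 1 and the optimality of $q$ for $\mu$,
\begin{equation*}
    \int r_{q}\diff\mu'\le\int r_{q}\diff\mu+\Delta^{\ast}\le\int r_{q'}\diff\mu+\Delta^{\ast}\le\int r_{q'}\diff\mu'+2\Delta^{\ast}.
\end{equation*}
Let $\bar{\mu}=(\mu+\mu')/2$. Using $q$ as an estimator under $\bar{\mu}$, we deduce from \eqref{eq:nearopt} that
\begin{equation*}
    e_{\bar{\mu}}(t)\le\int r_{q}\diff\bar{\mu}\le\frac{e_{\mu}(t)+e_{\mu'}(t)}{2}+2^{-k}d+\Delta^{\ast}.
\end{equation*}
Integration in $t$ and (F5) give
\begin{equation*}
    H(\bar{\mu}*\gamma_{1})-\frac{H(\mu*\gamma_{1})+H(\mu'*\gamma_{1})}{2}\le\frac{2^{-k}d+\Delta^{\ast}}{2}.
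\end{equation*}
The left-hand side is the average of $\KL(\mu*\gamma_{1}\|\bar{\mu}*\gamma_{1})$ and $\KL(\mu'*\gamma_{1}\|\bar{\mu}*\gamma_{1})$.
By Pinsker's inequality, it is at least $\TV(\mu*\gamma_{1},\mu'*\gamma_{1})^{2}/2$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:singular} and Proposition \ref{prop:fixed}}

\begin{proof}[Proof of Lemma \ref{lem:singular}]
After a translation, $\E Z=0$ and $\E\|Z\|^{2}\le m$.
By Jensen's inequality, the density of $\nu*\gamma_{\theta}$ at $w$ is at least $(2\pi\theta)^{-m/2}\exp(-(\|w\|^{2}+m)/(2\theta))$.
A Gaussian integral then gives
\begin{equation*}
    D_{2}\left(\mathcal{N}(z,\theta I)\,\|\,\nu*\gamma_{\theta}\right)\le\frac{m+\|z\|^{2}}{\theta}.
\end{equation*}
The operator $T=Q^{\ast}Q$ is the Markov kernel in (F4) with $t=\theta$.
Apply the data processing inequality to the first step of the chain and (F4) to the remaining steps.
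Since $\log(1+\theta)\ge\theta/2$,
\begin{equation*}
    D_{2}\left(T^{r}(z,\cdot)\|\nu\right)\le\frac{m+\|z\|^{2}}{\theta(1+\theta)^{r-1}}\le\frac{m+\|z\|^{2}}{16m}.
\end{equation*}
The variable $\xi=(\|Z\|-\sqrt{m})_{+}$ satisfies $\Pr(\xi>u)\le e^{-u^{2}/2}$, and hence $\E e^{\xi^{2}/8}\le4/3$.
As $\|Z\|^{2}\le2m+2\xi^{2}$, the squared Hilbert--Schmidt norm of $T^{r}$ is
\begin{equation*}
    \int e^{D_{2}(T^{r}(z,\cdot)\|\nu)}\nu(\diff z)\le e^{3/16}\,\E e^{\xi^{2}/8}\le2.
\end{equation*}
The positive operator $T$ is therefore compact, and so is $Q$.
The sum of the $4r$-th powers of the singular values of $Q$ is at most $2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Let $\Lambda=\log(mdLR\kappa/\epsilon)\ge1$, and let $k$ be the least integer with $2^{-k}d\le\epsilon^{2}/8$, so that $k\le C\Lambda$.
For $Z\sim\nu$, set
\begin{equation*}
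    \theta=\frac{1}{16(k+1)L^{2}+2\kappa},\qquad W=Z+\sqrt{\theta}G.
\end{equation*}

(Step 1: Conditional isoperimetry)
Since $1/\theta-\kappa\ge1/(2\theta)$, the law of $Z$ given $W=w$ is $1/(2\theta)$-strongly log-concave for every $w$.
Thus the law $\mu_{\Phi}^{w}$ of $\Phi(Z)$ given $W=w$ satisfies
\begin{equation*}
    \CP(\mu_{\Phi}^{w})\le2\theta L^{2}\le\frac{1}{8(k+1)}.
\end{equation*}
Its moments are $\int x^{\alpha}\diff\mu_{\Phi}^{w}=Q(\Phi^{\alpha})(w)$, with $Q$ as in Lemma \ref{lem:singular}.

(Step 2: Covering the conditional moments)
The concentration of $\|\Phi(Z)\|$ gives
\begin{equation*}
    \|\Phi^{\alpha}\|_{L^{2}(\nu)}\le B:=(R+CL\sqrt{k})^{2k}\le e^{C\Lambda^{2}},\qquad|\alpha|\le2k.
\end{equation*}
Let $\eta=e^{-C_{1}\Lambda^{2}}$, where the absolute constant $C_{1}$ is chosen in Step 3.
By Lemma \ref{lem:singular}, the set $\{Qf:\|f\|_{L^{2}(\nu)}\le B\}$ is within $\eta$ of a ball of radius $B$ in a subspace of dimension $J\le2(B/\eta)^{4r}$.
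Here $r\le C(L^{2}+\kappa)\Lambda^{2}$, so $J\le\exp(C(L^{2}+\kappa)\Lambda^{4})$.
This set can be partitioned into at most $(3B/\eta)^{J}$ parts of diameter at most $4\eta$.
Put $\Phi$ and $\Phi'$ in the same cell if $Q(\Phi^{\alpha})$ and $Q((\Phi')^{\alpha})$ belong to the same part for all $|\alpha|\le2k$.
The number of cells satisfies
\begin{equation*}
    \log N\le(d+1)^{2k}J\log(3B/\eta)\le\exp\left(C(L^{2}+\kappa)\Lambda^{4}\right).
\end{equation*}

(Step 3: Comparison within a cell)
Let $\Phi$ and $\Phi'$ be in the same cell.
By Markov's inequality, the following holds for all $w$ outside a set of $(\nu*\gamma_{\theta})$-measure at most $3\epsilon/8$.
The second moments of $\mu_{\Phi}^{w}$ and $\mu_{\Phi'}^{w}$ are at most $8R^{2}/\epsilon$, and their moments of degree at most $2k$ differ by at most $32(d+1)^{2k}\eta/\epsilon$.
For such $w$, Lemma \ref{lem:moment} gives
\begin{equation*}
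    \TV(\mu_{\Phi}^{w}*\gamma_{1},\mu_{\Phi'}^{w}*\gamma_{1})^{2}\le\frac{\epsilon^{2}}{8}+e^{C\Lambda^{2}}\eta\le\frac{\epsilon^{2}}{4},
\end{equation*}
where $C$ does not depend on $C_{1}$ and we take $C_{1}$ large enough.
The law of $W$ is the same for both maps.
Averaging over it bounds the total variation distance in the statement by $\epsilon/2+3\epsilon/8\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
We need the following form of the heat flow transport of \citet{kim2012}.

\begin{lemma}\label{lem:flow}
    For $\nu\in\calS_{d}(\kappa)$ and $\tau=1/(2\kappa)$, there is a $\sqrt{2}$-Lipschitz map $S_{\nu}$ with $(S_{\nu})_{\#}(\nu*\gamma_{\tau})=\nu$.
\end{lemma}

\begin{proof}
Let $Z\sim\nu$, and let $p_{t}$ be the density of $\nu*\gamma_{t}$ for $0<t\le\tau$. Then
\begin{equation*}
    \nabla^{2}\log p_{t}(w)=t^{-2}\textnormal{Cov}(Z|Z+\sqrt{t}G=w)-t^{-1}I.
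\end{equation*}
The posterior is $(1/t-\kappa)$-strongly log-concave, so the eigenvalues of this Hessian lie in $[-1/t,\kappa/(1-\kappa t)]$.
The family $(p_{t})$ solves the continuity equation with velocity $-\nabla\log p_{t}/2$, which is globally Lipschitz in space for $t\in[t_{0},\tau]$ and $t_{0}>0$.
The backward flow from time $\tau$ to time $t_{0}$ sends $p_{\tau}$ to $p_{t_{0}}$.
By Gr\"{o}nwall's inequality, its Lipschitz constant is at most
\begin{equation*}
    \exp\left(\int_{0}^{\tau}\frac{\kappa\,\diff t}{2(1-\kappa t)}\right)=\sqrt{2}.
\end{equation*}
The second moments of $p_{t_{0}}$ are bounded, so these maps are locally uniformly bounded.
A subsequential limit as $t_{0}\downarrow0$ is the required map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
By scaling, assume $\sigma=1$, so that $K\le s$.
Set $\Lambda=\log(ds/\epsilon)$, $\tau=1/(2\kappa)$, and $r_{0}=\epsilon/(8\sqrt{s})$.
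Translations of $Z$ can be absorbed into $\Phi$, so it suffices to consider the set $\calS^{\circ}$ of centred members of $\calS_{d}(\kappa)$.
We write $\nu_{\tau}=\nu*\gamma_{\tau}$ and equip $\calS^{\circ}$ with the metric $\varrho(\nu,\nu')=W_{2}(\nu_{\tau},\nu'_{\tau})$.
Its diameter is at most $2\sqrt{d}$.

(Step 1: A chain that reduces the distance)
For $\nu\in\calS^{\circ}$, define $M_{\nu}\rho=((S_{\nu})_{\#}\rho)*\gamma_{\tau}$.
Then $M_{\nu}\nu_{\tau}=\nu_{\tau}$.
By (F2), and by (F3) together with the data processing inequality,
\begin{equation*}
    \KL(M_{\nu}\rho\|\nu_{\tau})\le\frac{W_{2}^{2}(\rho,\nu_{\tau})}{\tau},\qquad
    \KL(M_{\nu}\rho\|\nu_{\tau})\le\frac{\KL(\rho\|\nu_{\tau})}{1+\tau}.
\end{equation*}
Since $\CLS(\nu_{\tau})\le3/2$, (F1) yields $W_{2}^{2}(M_{\nu}^{j}\rho,\nu_{\tau})\le3\tau^{-1}(1+\tau)^{1-j}W_{2}^{2}(\rho,\nu_{\tau})$.
We can therefore fix a positive integer $j\le C\kappa\log(2\kappa)$ such that
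\begin{equation}\label{eq:contract}
    W_{2}(M_{\nu}^{j}\nu'_{\tau},\nu_{\tau})\le\frac{\varrho(\nu,\nu')}{8}\qquad\text{for all }\nu,\nu'\in\calS^{\circ}.
\end{equation}

(Step 2: Covering a ball by balls of half the radius)
Fix $\nu'\in\calS^{\circ}$.
For $\nu\in\calS^{\circ}$, define $\Psi_{\nu}(z_{0},g_{1},\ldots,g_{j})=z_{j}$ by the recursion $z_{i}=S_{\nu}(z_{i-1}+\sqrt{\tau}g_{i})$.
This map has Lipschitz constant at most $2^{j/2}\sqrt{j+1}\le2^{j}$.
The measure $M_{\nu}^{j}\nu'_{\tau}$ is the law of
\begin{equation*}
    V_{\nu}=\Psi_{\nu}(Z',G_{1},\ldots,G_{j})+\sqrt{\tau}G,\qquad Z'\sim\nu'.
\end{equation*}
The law of $(Z',G_{1},\ldots,G_{j})$ belongs to $\calS_{(j+1)d}(\kappa)$ and does not depend on $\nu$.
By \eqref{eq:contract}, we have $\E\|\Psi_{\nu}\|^{2}\le\E\|V_{\nu}\|^{2}\le4d$.
Concentration then gives $(\E\|V_{\nu}\|^{4})^{1/2}\le C4^{j}d$.

Apply Proposition \ref{prop:fixed} to the maps $\Psi_{\nu}/\sqrt{\tau}$, with $L=2^{j}\sqrt{2\kappa}$, $R=2\sqrt{2\kappa d}$, and accuracy $\epsilon'=c\,r_{0}^{4}/(16^{j}d^{2})$.
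This partitions $\calS^{\circ}$ into at most $N_{1}$ cells, where
\begin{equation*}
    \log N_{1}\le\exp\left(C4^{j}\kappa\,(j+\log\kappa+\Lambda)^{4}\right)\le\exp(C_{\kappa}\Lambda^{4}).
\end{equation*}
If $\nu$ and $\tilde{\nu}$ are in the same cell, we can couple $V_{\nu}$ and $V_{\tilde{\nu}}$ so that they differ with probability at most $\epsilon'$.
For small enough $c$, the Cauchy--Schwarz inequality gives
\begin{equation*}
    W_{2}^{2}(M_{\nu}^{j}\nu'_{\tau},M_{\tilde{\nu}}^{j}\nu'_{\tau})\le C4^{j}d\sqrt{\epsilon'}\le\frac{r_{0}^{2}}{16}.
\end{equation*}
If, in addition, $\nu$ and $\tilde{\nu}$ are within distance $u\ge r_{0}$ of $\nu'$, then \eqref{eq:contract} implies
\begin{equation*}
    \varrho(\nu,\tilde{\nu})\le\frac{u}{8}+\frac{r_{0}}{4}+\frac{u}{8}\le\frac{u}{2}.
\end{equation*}
Hence every ball of radius $u\ge r_{0}$ in $\calS^{\circ}$ is covered by at most $N_{1}$ balls of radius $u/2$ whose centres again belong to $\calS^{\circ}$.

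Start from the radius $2\sqrt{d}$ and iterate at most $C\Lambda$ times.
We obtain an $r_{0}$-net $\mathcal{M}\subset\calS^{\circ}$ with $\log|\mathcal{M}|\le C\Lambda\log N_{1}\le\exp(C_{\kappa}\Lambda^{4})$.

(Step 3: Conclusion)
Represent each $\mu\in\calP_{d}(K,\kappa)$ as $(\sqrt{K}\Phi)_{\#}\nu$ with $\nu\in\calS^{\circ}$, and choose $\nu'\in\mathcal{M}$ with $\varrho(\nu,\nu')\le r_{0}$.
Let $\tilde{\mu}$ be the image of $\nu'\otimes\gamma_{1}$ under
\begin{equation*}
    \tilde{\Phi}(z,g)=\sqrt{K}\,\Phi(S_{\nu}(z+\sqrt{\tau}g)).
\end{equation*}
The measures $\mu$ and $\tilde{\mu}$ are the images of $\nu_{\tau}$ and $\nu'_{\tau}$ under the same $\sqrt{2s}$-Lipschitz map, so $W_{2}(\mu,\tilde{\mu})\le\sqrt{2s}\,r_{0}$.
By (F2) and Pinsker's inequality, $\TV(\mu*\gamma_{1},\tilde{\mu}*\gamma_{1})\le\epsilon/4$.

The map $\tilde{\Phi}$ is $2\sqrt{s}$-Lipschitz, and its second moment is at most $9sd^{4}$.
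For each $\nu'\in\mathcal{M}$, apply Proposition \ref{prop:fixed} with the latent law $\nu'\otimes\gamma_{1}$ and accuracy $\epsilon/2$.
Group the measures $\mu$ according to $\nu'$ and the cell of $\tilde{\Phi}$.
After convolution with $\gamma_{1}$, each group has diameter at most $\epsilon$.
The logarithm of the number of groups is at most $\exp(C_{\kappa}s\Lambda^{4})$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:generalization}}

\subsection{Proof of Theorem \ref{thm:bayes}}
\begin{proof}
Apply Theorem \ref{thm:entropy} with accuracy $\epsilon/12$, and choose one representative from each set of the partition.
Combine two representatives, one for each class, with a class probability from a grid of mesh at most $\epsilon/12$.
This gives distributions $P_{1},\ldots,P_{N}$ on $\R^{d}\times\{\pm1\}$ such that
\begin{equation*}
    \min_{i}\TV(P_{i},P)\le\frac{\epsilon}{6},\qquad\log N\le\exp\left(C_{\kappa}s\log^{4}(ds/\epsilon)\right).
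\end{equation*}
Let $p_{i}$ be the density of $P_{i}$, let $\mathcal{A}$ be the family of sets $\{p_{i}>p_{l}\}$, and let $P^{\textnormal{emp}}$ be the empirical measure.
Choose $\hat{P}$ among the $P_{i}$ to minimize $\max_{A\in\mathcal{A}}|P_{i}(A)-P^{\textnormal{emp}}(A)|$.
This is the estimator of \citet{yatracos1985}, and it satisfies \citep[Chapter 6]{devroye2001}
\begin{equation*}
    \TV(\hat{P},P)\le3\min_{i}\TV(P_{i},P)+2\max_{A\in\mathcal{A}}|P^{\textnormal{emp}}(A)-P(A)|.
\end{equation*}
By Hoeffding's inequality, the last maximum is at most $\epsilon/4$ with probability at least $1-\delta$ if $n\ge8\epsilon^{-2}\log(2N^{2}/\delta)$.
The assumption on $n$ implies this after $C_{\kappa}$ is enlarged.
The uniform bound on the risks follows from the definition of $\TV$.
Applying it to $\hat{h}$ and to a Bayes classifier of $P$ gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
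\begin{proof}
By scaling, assume $\sigma=1$.
Set $m=\lfloor d/2\rfloor$ and $D=\lfloor K\log m/300\rfloor$.
If $d$ is odd, we set the last coordinate of the signal to zero and ignore it.
For large $d$ and small $c$, the assumptions give $8\le D\le m^{1/18}$ and $n+1\le m^{D/8}$.

(Step 1: Random generators)
Let $A_{+1}$ and $A_{-1}$ be independent $m\times m^{D}$ matrices with independent standard Gaussian entries, and put $F_{y}(u)=A_{y}u^{\otimes D}$.
The coordinates of $F_{y}$ are independent centred Gaussian processes with covariance $\langle u,v\rangle^{D}$.

View $A_{y}$ as a multilinear form of order $D+1$.
Its supremum over unit vectors is at most twice its maximum over a product of $1/(2D+2)$-nets of the sphere, each of size at most $(4D+5)^{m}$.
By a union bound, both suprema are at most $C_{2}D\sqrt{m}$ on an event $\mathcal{E}$ of probability at least $1-2e^{-m}$, for an absolute constant $C_{2}\ge1$.
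On $\mathcal{E}$, each $F_{y}$ is $C_{2}D^{2}\sqrt{m}$-Lipschitz on the unit ball.

For $g\in\R^{m}$, define
\begin{equation*}
    \Pi(g)=\frac{g}{\max\{\|g\|,\sqrt{m}/2\}},\qquad b=\frac{1}{4C_{2}D^{2}},\qquad\Psi_{y}(g)=\left(\sqrt{K/2}\,g,\ bF_{y}(\Pi(g))\right).
\end{equation*}
The map $\Pi$ is $2/\sqrt{m}$-Lipschitz.
On $\mathcal{E}$, the map $\Psi_{y}$ is therefore $\sqrt{K}$-Lipschitz and $\|\E\Psi_{y}(G)\|\le\sqrt{m}$, so the law $\mu_{y}$ of $\Psi_{y}(G)$ belongs to $\calP_{d}(K,1)$.
Take $Y$ uniform, and write the observed input as
\begin{equation*}
    X=(X',X'')=\left(\sqrt{K/2}\,G+G',\ bF_{Y}(U)+G''\right),\qquad U=\Pi(G).
\end{equation*}

(Step 2: The Bayes risk is small)
Put $V=X'/\|X'\|$, and consider the classifier given by the sign of $\langle X'',F_{+1}(V)-F_{-1}(V)\rangle$.
With probability at least $1-Ce^{-cm}$,
\begin{equation*}
    \|G\|\ge\frac{\sqrt{m}}{2},\qquad|\langle G',U\rangle|\le\frac{\sqrt{Km/2}}{4},\qquad\|G'\|\le2\sqrt{m}.
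\end{equation*}
On this event, $U$ is a unit vector, the component of $X'$ along $U$ is at least $\sqrt{Km/2}/4$, and the orthogonal component has norm at most $2\sqrt{m}$. Hence
\begin{equation*}
    \rho:=\langle U,V\rangle^{D}\ge(1+128/K)^{-D/2}\ge e^{-64D/K}\ge m^{-1/4}.
\end{equation*}
Condition on $(G,G',Y)$ in this event, keeping $A_{\pm1}$ and $G''$ random.
The signed score $\langle X'',F_{Y}(V)-F_{-Y}(V)\rangle$ is a sum of $m$ independent terms.
Each is the product of two centred, jointly Gaussian variables with variances $1+b^{2}$ and $2$ and covariance $b\rho$.
It has mean $b\rho$ and variance at most $5$.
By Chebyshev's inequality, the conditional error probability is at most
\begin{equation*}
    \frac{5}{mb^{2}\rho^{2}}\le\frac{CD^{4}}{\sqrt{m}}\le Cm^{-1/4}.
\end{equation*}
By Markov's inequality, there is an event $\mathcal{E}'\subset\mathcal{E}$, determined by $A_{\pm1}$ and of probability at least $1-Cm^{-1/8}$, on which $\Risk_{01}^{\ast}\le m^{-1/8}$.

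(Step 3: The labels appear independent of the inputs)
Consider the $n$ training observations together with one test observation, keeping $A_{\pm1}$ random.
Outside an event of probability at most $(n+1)e^{-cm}\le Cm^{-1/2}$, each $U_{i}$ equals the uniformly distributed unit vector $\bar{U}_{i}=G_{i}/\|G_{i}\|$.
Given $(G_{i},Y_{i})_{i\le n+1}$, the array $(F_{Y_{i}}(\bar{U}_{i}))_{i\le n+1}$ is centred Gaussian with covariance $(I+E)\otimes I_{m}$, where $E_{ii}=0$ and $|E_{il}|\le|\langle\bar{U}_{i},\bar{U}_{l}\rangle|^{D}$.

Its total variation distance from a standard Gaussian array is at most $2\sqrt{m}\|E\|$.
Indeed, this is trivial if $\|E\|>1/2$; otherwise, the relative entropy is at most $m\|E\|^{2}/2$ and Pinsker's inequality applies.
For $i\neq l$,
\begin{equation*}
    \E\langle\bar{U}_{i},\bar{U}_{l}\rangle^{2D}\le\frac{(2D-1)!!}{m^{D}}\le\left(\frac{2D}{m}\right)^{D}\le m^{-D/2}.
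\end{equation*}
The expected distance is thus at most $2\sqrt{m}(n+1)m^{-D/4}\le2m^{-1/2}$.

If the array is replaced by an independent standard Gaussian one, the labels become independent of all the inputs, and every rule errs with probability $1/2$.
Therefore, the expected risk of $\hat{h}$, averaged over $A_{\pm1}$, is at least $1/2-Cm^{-1/2}$.
Some realization in $\mathcal{E}'$ then has $\E[\Risk_{01}(\hat{h})]\ge1/2-Cm^{-1/8}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:agnostic}}
\begin{proof}
By rescaling the inputs, the functions, and the loss, assume $K=R=1$. Set
\begin{equation*}
    \sigma=\frac{\epsilon}{14\sqrt{\kappa}},\qquad B=\frac{6d}{\sigma},\qquad[v]_{B}=\max\{-B,\min\{v,B\}\}.
\end{equation*}
Call a pair $(\nu,f)$ admissible if $\nu$ is an input law allowed by Assumption \ref{assum:clean} and $f\in\calF_{1}$.
For such a pair and $X\sim\nu$, we have $\E\|X\|^{2}\le2d$ and $\E[f(X)^{2}]\le6d$.

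(Step 1: Covering the graphs)
The law of $(X,f(X))$ belongs to $\calP_{d+1}(2,\kappa)$: take the latent law $\nu\otimes\mathcal{N}(0,1)$ and $\Phi(z,z')=(z,f(z))/\sqrt{2}$.
Consider the noisy graph
\begin{equation*}
    (W,V)=(X+\sigma G,\ f(X)+\sigma G').
\end{equation*}
Theorem \ref{thm:entropy}, with accuracy $\sigma/B$, partitions the admissible pairs so that the laws of $(W,V)$ within a cell are at total variation distance at most $\sigma/B$.
The logarithm of the number of cells is at most $\exp(C_{\kappa}\epsilon^{-2}\log^{4}(d/\epsilon))$.

In each cell, choose one pair $(\nu',f')$, with corresponding variables $(X',W',V')$, and define
\begin{equation*}
    \varphi(w)=\bigl[\E[f'(X')|W'=w]\bigr]_{B},\qquad g(x)=\E\varphi(x+\sigma G).
\end{equation*}
Let $\calG$ be the family of these functions $g$. They are bounded by $B$.

(Step 2: Approximation)
Since $\sigma^{2}\le1/(2\kappa)$, the law of $X'$ given $W'$ has Poincar\'{e} constant at most $2\sigma^{2}$.
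Consequently,
\begin{equation*}
    \E\left|\varphi(W')-[V']_{B}\right|\le\sqrt{2}\,\sigma+\sigma\le3\sigma.
\end{equation*}
The function $(w,v)\mapsto|\varphi(w)-[v]_{B}|$ takes values in $[0,2B]$.
Thus every pair $(\nu,f)$ in the same cell satisfies $\E|\varphi(W)-[V]_{B}|\le5\sigma$.
In addition, $\E|[V]_{B}-f(X)|\le\sigma+\E[f(X)^{2}]/B\le2\sigma$.
By Jensen's inequality,
\begin{equation*}
    \E|g(X)-f(X)|\le\E|\varphi(W)-f(X)|\le7\sigma\le\frac{\epsilon}{2},
\end{equation*}
which proves (i).

(Step 3: Empirical risk minimization)
For $g\in\calG$, the variable $\ell(Yg(X))$ lies in an interval of length $2LB$.
By Hoeffding's inequality, $\max_{g\in\calG}|\Risk_{n}(g)-\Risk(g)|\le L\epsilon/4$ with probability at least $1-\delta$ if $n\ge CB^{2}\epsilon^{-2}\log(2|\calG|/\delta)$.
The assumption on $n$ implies this after $C_{\kappa}$ is enlarged.
On this event, (i) gives
\begin{equation*}
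    \Risk(\hat{g})\le\min_{g\in\calG}\Risk(g)+\frac{L\epsilon}{2}\le\inf_{f\in\calF_{1}}\Risk(f)+L\epsilon.\qedhere
\end{equation*}
\end{proof}

\end{document}
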